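\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\ff}[2]{#1^{\underline{#2}}}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}

\title{Uniqueness of the maximum likelihood estimator\\ for $k$-monotone densities of every real order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the maximum likelihood estimator of a $k$-monotone density is unique for every real $k>1$ and every sample, and that its atoms interlace the observations with the best possible lag $\lceil (k-1)/2\rceil$. The proof rests on a Schoenberg--Whitney theorem for truncated powers of non-integer degree.
\end{abstract}

\section{Introduction}

Fix real numbers $k>1$ and $\theta>0$. Each probability measure $G$ on $(0,\infty)$ defines a scale mixture of beta densities:
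$$
f_G(x)=\int_0^\infty \frac1y\, g\Big(\frac xy\Big)\,dG(y),\qquad g(t)=\frac{t^{\theta-1}(1-t)_+^{k-1}}{B(\theta,k)} .
$$
For $\theta=1$ these are the $k$-monotone densities, with non-integer orders understood as in Williamson \cite{Wil}. Non-integer orders and other values of $\theta$ occur naturally. For example, the squared length of the first $q$ coordinates of a nonzero isotropic random vector in $\Real^{q+s}$ has such a density with $\theta=q/2$ and $k=s/2$.

Given points $0<X_1<\dots<X_n$ and weights $w_i>0$ with sum $1$, an MLE is a maximizer of
$$
L(G)=\sum_{i=1}^n w_i\log f_G(X_i).
$$
For a sample, with or without ties, the $X_i$ are its distinct values and the $w_i$ are their relative frequencies.

Consider first $\theta=1$. The boundary case $k=1$ gives the Grenander estimator, and for $k<1$ the likelihood is unbounded. Estimation for integer $k$ is studied in \cite{BW07,BW10}. Uniqueness is due to Groeneboom, Jongbloed and Wellner \cite{GJW} for $k=2$, to Balabdaoui \cite{Bal} for $k=3$, and to Jewell \cite{Jew} for completely monotone densities. The closest result to ours is that of Seregin \cite{Ser}. For every integer $k\ge2$ he showed that the MLE is almost surely unique, that it has $m\le n$ atoms $Y_1<\dots<Y_m$, and that $X_{i_j}<Y_j<X_{i_{j+k}}$ along a subsequence of the observations.

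Seregin's proof uses the Schoenberg--Whitney theorem \cite{SW} on the minors of the kernel $(y-x)_+^{k-1}$, and the general method of Lindsay and Roeder \cite{LR} also relies on total positivity. This property fails for non-integer $k$: by results of Karlin \cite{Kar} and Khare \cite{Kha}, all minors of order at most $N$ are then nonnegative if and only if $N\le k+1$. Wang \cite{Wan} recently proved uniqueness without total positivity for multivariate Gaussian mixtures, but outside a null set of samples, and in that model exceptional samples do exist. We know of no earlier uniqueness theorem for non-integer $k$.

We prove that here there are no exceptional orders and no exceptional samples, and we halve the lag in the interlacing.

\begin{Thm}\label{thm-main}
Let $k>1$ and $\theta>0$ be real, and put $r=\lceil (k-1)/2\rceil$. For all points $0<X_1<\dots<X_n$ and all positive weights there is exactly one MLE $\hat G$. Its support consists of $m\le n$ points $Y_1<\dots<Y_m$ with $Y_m>X_n$, and there are indices $i_1<\dots<i_m$ such that
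\begin{equation}\label{eq-inter}
X_{i_j}<Y_j<X_{i_{j+r}},\qquad 1\le j\le m .
\end{equation}
The upper bound is read as $+\infty$ when $j+r>m$.
\end{Thm}

For integer $k$ the lag is $r=\lfloor k/2\rfloor$, in place of $k$ in \cite{Ser}. Neither the lag nor the bound on $m$ can be lowered, even if a null set of samples is discarded.

\begin{Thm}\label{thm-sharp}
Let $k>1$ and $\theta>0$, and let $\hat G$ be the MLE for $n$ independent observations from any density $f_{G_0}$.
\begin{itemize}
\item[(a)] For every $n$, the event $m=n$ has positive probability.
\item[(b)] For all large $n$, with positive probability at least $r$ atoms of $\hat G$ exceed all the observations. On this event no choice of indices satisfies \eqref{eq-inter} with $r-1$ in place of $r$.
\end{itemize}
\end{Thm}

The main step is Lemma~\ref{lem-det}: the minors of $(y-x)_+^{k-1}$ whose nodes interlace with lag $r$ are positive, whatever their size. For non-integer $k$ this is false with lag $r+1$ (Lemma~\ref{lem-fail}). So the proof of uniqueness needs the exact lag in \eqref{eq-inter}.

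\section{Proof}

Put $\alpha=k-1$, so that $2r-2<\alpha\le 2r$, and put $d=\lceil\alpha\rceil-1\le 2r-1$. For an interval $A$, let $M(A)$ be the number of points $X_i$ in $A$, and let $Z(h,A)$ be the number of distinct zeros of a function $h$ in $A$. The atoms of an MLE will be zeros of a function of the form
\begin{equation}\label{eq-p}
p(y)=y^{\alpha+\theta}-\sum_{i=1}^n v_i\,(y-X_i)_+^{\alpha},\qquad v_i>0 .
\end{equation}

We begin by counting zeros. As in \cite{Ser} the tool is Rolle's theorem, but convexity takes the place of the piecewise polynomial structure. For integer $k$ and $\theta=1$ the function $p$ is a monospline, and counts of this kind are classical; see \cite{MP} and the references there.

\begin{Lem}\label{lem-zeros}
For $0\le l\le d$ and $0<s<t$ we have
$$
Z(p^{(l)},(0,t])\le 2M((0,t)),\qquad Z(p^{(l)},[s,t])\le 2M((s,t))+2+d-l .
$$
\end{Lem}

\begin{proof}
The function $p$ belongs to $C^d[0,\infty)$, and $p^{(l)}(0)=0$ for $l\le d$. Let $\beta=\alpha-d\in(0,1]$ and $u=1/y$. There are constants $C_1,C_2>0$ such that
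\begin{equation}\label{eq-convex}
y^{-\beta}p^{(d)}(y)=C_1u^{-\theta}-C_2\sum_{i=1}^n v_i(1-uX_i)_+^{\beta}.
\end{equation}
Let $y$ range over a closed subinterval of $(0,\infty)$ with no $X_i$ in its interior. Then each $(1-uX_i)_+^\beta$ is concave in $u$, so the right side is strictly convex in $u$ and has at most two zeros. There are no zeros in $(0,X_1]$. This proves both bounds for $l=d$. For $l<d$, Rolle's theorem gives
$$
Z(p^{(l)},(0,t])\le Z(p^{(l+1)},(0,t]),\qquad Z(p^{(l)},[s,t])\le Z(p^{(l+1)},[s,t])+1,
$$
where the first inequality uses $p^{(l)}(0)=0$.
\end{proof}

The next lemma turns these counts into interlacing.

\begin{Lem}\label{lem-inter}
Suppose that $p\ge0$, and let $Y_1<\dots<Y_m$ be any positive zeros of $p$. Then $m\le n$, and \eqref{eq-inter} holds for some $i_1<\dots<i_m$.
\end{Lem}

\begin{proof}
Put $Y_0=0$. We first show that
\begin{equation}\label{eq-hall}
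M((0,Y_l))\ge l\quad(1\le l\le m),\qquad M((Y_j,Y_l))\ge l-j-r+1\quad(1\le j<l\le m).
\end{equation}
If $\alpha>1$, then $p'$ vanishes at each $Y_j$ and at some point of each $(Y_{j-1},Y_j)$. Lemma~\ref{lem-zeros} applied to $p'$ gives $2l\le 2M((0,Y_l))$ and $2(l-j)+1\le 2M((Y_j,Y_l))+d+1$. Since $M$ is an integer and $d\le 2r-1$, we get \eqref{eq-hall}.

If $\alpha\le1$, then $r=1$ and $d=0$. At $X_i$ the left derivative of $p$ is finite and the right derivative is strictly smaller, possibly $-\infty$. So $X_i$ is not a minimum point of $p$, and $p(X_i)>0$. A nonnegative strictly convex function has at most one zero. Hence by \eqref{eq-convex} there is at most one zero of $p$ between consecutive $X_i$, and at most one beyond $X_n$. There is none in $(0,X_1]$. Thus each $(Y_{j-1},Y_j)$ contains some $X_i$, and \eqref{eq-hall} follows again.

In particular $m\le n$. Now define
$$
i_j=\min_{j\le l\le m}\big\{M((0,Y_l))-l+j\big\}.
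$$
These indices increase strictly and satisfy $j\le i_j\le M((0,Y_j))$, so $X_{i_j}<Y_j$. If $j+r\le l\le m$, then \eqref{eq-hall} gives $M((0,Y_l))-l+j+r\ge M((0,Y_j])+1$. Therefore $i_{j+r}>M((0,Y_j])$, that is, $X_{i_{j+r}}>Y_j$.
\end{proof}

The link with the likelihood comes from Lindsay's geometry of mixtures \cite{Lin}, which is also used in \cite{Ser}. We include the short argument. Write
$$
\Gamma_i(y)=\frac1y\,g\Big(\frac{X_i}y\Big)=\frac{X_i^{\theta-1}(y-X_i)_+^\alpha}{B(\theta,k)\,y^{\alpha+\theta}},\qquad \rho=\frac{\alpha+\theta}{\theta}.
$$

\begin{Lem}\label{lem-supp}
An MLE exists, and all MLEs have the same fitted values $\varphi_i=f_{\hat G}(X_i)>0$. There is a function $p\ge0$ of the form \eqref{eq-p} such that every MLE is concentrated on the positive zeros of $p$. These zeros lie in $[\rho X_1,\rho X_n]$.
\end{Lem}

\begin{proof}
The curve $\Gamma=(\Gamma_i)_{i=1}^n$ is continuous on $(0,\infty)$, is zero on $(0,X_1]$, and tends to zero at infinity. So its range is compact, and so is the convex hull $C$ of its range. It follows that $C$ is exactly the set of vectors $(f_G(X_i))_{i=1}^n$. The function $\sum w_i\log z_i$ is upper semicontinuous on $C$, finite at $\Gamma(y)$ for $y>X_n$, and strictly concave where it is finite. Hence it has a unique maximizer $\varphi\in C$, and all $\varphi_i$ are positive. Differentiating at $\varphi$ in the direction of $\Gamma(y)-\varphi$ we obtain
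\begin{equation}\label{eq-D}
D(y):=\sum_{i=1}^n \frac{w_i\Gamma_i(y)}{\varphi_i}\le1,\qquad y>0 .
\end{equation}
Every MLE satisfies $\int D\,d\hat G=\sum w_i=1$, so it is concentrated on $\{D=1\}$. We take $p(y)=y^{\alpha+\theta}(1-D(y))$.

Finally, $\Gamma_i$ is zero on $(0,X_i]$, strictly increasing on $[X_i,\rho X_i]$, and strictly decreasing afterwards. So $D$ attains its maximum only in $[\rho X_1,\rho X_n]$.
\end{proof}

It remains to recover the masses of $\hat G$ from $\varphi$, which is an interpolation problem for $K(x,y)=(y-x)_+^\alpha$. In the following definitions and in Lemmas~\ref{lem-energy} and~\ref{lem-nonsing} we assume that \emph{$\alpha>2$ is not an integer}. Then
$$
2\le r\le 2r-2<\alpha<2r .
$$

We have to allow some repeated nodes. Call a pair $(x,y)$ of $N$-tuples \emph{admissible} if, for some $1\le\mu\le N$,
$$
a=x_1=\dots=x_\mu<x_{\mu+1}<\dots<x_N,\qquad y_1\le\dots\le y_N,\qquad x_i<y_i\le x_{i+r}\quad(1\le i\le N),
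$$
where $x_i=+\infty$ for $i>N$. These inequalities force $\mu\le r$, and no value occurs in $y$ more than $r$ times. Let $S(x)$ be the $N$-dimensional space of real functions
\begin{equation}\label{eq-S}
F(t)=(t-a)_+^{\alpha-\mu+1}P(t)+\sum_{i>\mu}c_i(t-x_i)_+^\alpha,
\end{equation}
where $P$ is a polynomial of degree less than $\mu$. These functions are $C^{r-1}$ on $\Real$ and $C^r$ on $(a,\infty)$.

We say that $F$ \emph{vanishes on $y$} if $F(\tau)=\dots=F^{(\sigma-1)}(\tau)=0$ whenever $\tau$ occurs $\sigma$ times in $y$. A pair is \emph{singular} if it is admissible and some nonzero $F\in S(x)$ vanishes on $y$. For an admissible pair this is equivalent to
\begin{equation}\label{eq-matrix}
\det\big(\partial_x^{l_i}\partial_y^{l'_j}K(x_i,y_j)\big)_{i,j=1}^N=0,
\end{equation}
where $l_i$ and $l'_j$ count the earlier occurrences of $x_i$ in $x$ and of $y_j$ in $y$. A singular pair has $\mu<N$, because a nonzero $P$ has fewer than $\mu$ zeros.

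We first treat the extreme pairs, in which all the finite upper bounds are attained and both end nodes have multiplicity $r$. We use the fact that the symbol of a fractional derivative has a real part of constant sign. This fact is familiar from the variational theory of fractional equations \cite{ER}, and is closely related to the conditional definiteness of $|x-y|^\alpha$ \cite{Mic}.

\begin{Lem}\label{lem-energy}
Let $a<z_1<\dots<z_q<b$. The pair $x=(a,\dots,a,z_1,\dots,z_q)$, $y=(z_1,\dots,z_q,b,\dots,b)$, in which $a$ and $b$ each occur $r$ times, is not singular.
\end{Lem}

\begin{proof}
Let $F\in S(x)$ vanish on $y$, and put $U=F\,1_{(-\infty,b]}$. Then $U\in C^{r-1}(\Real)$ is supported in $[a,b]$. Its only singularities are terms $(t-z)_+^{\lambda}$ with $\lambda\ge\alpha-r+1$ at the points $z=a,z_1,\dots,z_q$, and a smooth multiple of $(b-t)_+^r$ at $b$. Hence $\hat U(\xi)=\int U(t)e^{-i\xi t}dt$ is $O(|\xi|^{-1-\gamma})$ at infinity, where $\gamma=\min(\alpha-r+1,r)$. The inequalities $2r-2<\alpha<2r$ say precisely that $2\gamma>\alpha$. Therefore
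\begin{equation}\label{eq-L1}
\int_{\Real}|\xi|^{k}|\hat U(\xi)|^2\,d\xi<\infty .
\end{equation}

Let $\partial^k$ denote convolution with the tempered distribution $t_+^{-k-1}/\Gamma(-k)$, acting on distributions with support bounded on the left. (In this proof $\Gamma$ is Euler's function.) We use three standard facts \cite[Chapters I and II]{GS}. This distribution is supported in $[0,\infty)$. Its Fourier transform is $(i\xi)^k=|\xi|^ke^{i\pi k\sgn(\xi)/2}$. And for $0\le l<r$,
$$
\partial^k(t-z)_+^{\alpha-l}=\Gamma(k-l)\,\delta_z^{(l)} .
$$
Thus $T=\partial^kF$ is a linear combination of $\delta_a^{(l)}$, $l<r$, and of $\delta_{z_1},\dots,\delta_{z_q}$. Each of these annihilates $U$, so $\langle T,U\rangle=0$. Moreover $\partial^kU=T+R$, where $R=\partial^k(U-F)$ is supported in $[b,\infty)$.

Put $\check U(t)=U(-t)$ and $W=(\partial^kU)*\check U$. The Fourier transform of $W$ is $(i\xi)^k|\hat U(\xi)|^2$, so $W$ is continuous by \eqref{eq-L1}. The distribution $R*\check U$ is supported in $[0,\infty)$, and therefore $W=T*\check U$ on $(-\infty,0)$. The function $T*\check U$ is also continuous, since $U\in C^{r-1}$. Hence $W(0)=(T*\check U)(0)=\langle T,U\rangle=0$. Taking real parts in the Fourier inversion formula gives
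$$
\cos\Big(\frac{\pi k}2\Big)\int_\Real|\xi|^k|\hat U(\xi)|^2\,d\xi=0 .
$$
The cosine is not zero, so $U=0$. As $F$ is analytic on $(z_q,\infty)$, it follows that $F=0$.
\end{proof}

Next we deform an arbitrary singular pair into an extreme one. The device of minimizing the last zero is borrowed from the theory of conjugate points of differential equations \cite{Cop}.

\begin{Lem}\label{lem-nonsing}
There are no singular pairs.
\end{Lem}

\begin{proof}
Suppose otherwise, and let $N\ge2$ be the smallest size of a singular pair.

\medskip
\emph{Step 1. Every singular pair of size $N$ satisfies}
\begin{equation}\label{eq-irred}
x_{i+1}<y_i,\qquad 1\le i<N .
\end{equation}
Suppose that $y_i\le x_{i+1}$. Then $x_i<x_{i+1}$ and $y_i<y_{i+1}$. Let $F\in S(x)$ vanish on $y$, and write $F=F_1+F_2$ with $F_1\in S(x_1,\dots,x_i)$ and $F_2\in S(x_{i+1},\dots,x_N)$. The function $F_2$ and its first $r-1$ derivatives are zero on $(-\infty,x_{i+1}]$. So $F_1$ vanishes on $(y_1,\dots,y_i)$, and $F_1=0$ by minimality of $N$. Then $F_2$ vanishes on $(y_{i+1},\dots,y_N)$, and $F_2=0$ for the same reason. Thus the pair is not singular.

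\medskip
In Steps 2 and 3 we fix any $x$ of size $N$ for which the set $E=\{y:(x,y)\text{ is singular}\}$ is not empty. Recall that then $\mu<N$.

\medskip
\emph{Step 2. The set $E$ is closed in $\Real^N$.}
Let $y^q\in E$ converge to $y$ as $q\to\infty$, and let $F_q\in S(x)$ be nonzero and vanish on $y^q$. We have $y_i\le x_{i+r}$ for all $i$, and $y_i\ge x_{i+1}$ for $i<N$ by \eqref{eq-irred}. Let $\nu$ be the number of entries of $y$ equal to $a$. Since $y_\mu\ge x_{\mu+1}>a$, we have $\nu<\mu$, and
\begin{equation}\label{eq-strict}
x_i<y_i,\qquad \nu<i<N .
\end{equation}
In particular no value occurs in $y$ more than $r+1$ times. We shall use the following observation twice.

\begin{itemize}
\item[$(*)$] If $H_q\to H$ in $S(x)$ and $H_q$ vanishes on $(y^q_1,\dots,y^q_j)$, where $j\ge\nu$, then $H\in S(x_{\nu+1},\dots,x_N)$ and $H$ vanishes on $(y_{\nu+1},\dots,y_j)$.
\end{itemize}
Indeed, the polynomial associated with $H_q$ in \eqref{eq-S} has $\nu$ zeros tending to $a$, so its limit is divisible by $(t-a)^\nu$. This gives the first assertion. The second follows from Rolle's theorem, because $H_q\to H$ in $C^r$ on compact subsets of $(a,\infty)$.

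We now show that $y_N>x_N$. Put $z=x_N$ and suppose that $y_N=z$. Then also $y_{N-1}=z$, so the number $j$ of entries of $y$ below $z$ satisfies $\nu\le j\le N-2$. Write
$$
F_q(t)=H_q(t)+c_q(t-z)_+^\alpha,\qquad H_q\in S(x_1,\dots,x_{N-1}).
$$
Here $H_q\ne0$, since $F_q$ has the zero $y_N^q>z$. After rescaling $F_q$ and passing to a subsequence, $H_q\to H\ne0$. Near $z$ these functions are smooth and converge with all derivatives. For large $q$ the function $H_q$ vanishes on $(y_1^q,\dots,y_j^q)$. So by $(*)$, $H$ lies in $S(x_{\nu+1},\dots,x_{N-1})$ and vanishes on $(y_{\nu+1},\dots,y_j)$.

By \eqref{eq-strict}, the entries of $x$ and $y$ with indices $\nu+1,\dots,N-1$ form an admissible pair. It is not singular, and $z$ occurs $N-1-j\le r$ times among its $y$-entries. Hence $H^{(l)}(z)\ne0$ for some $l\le N-2-j\le r-1$. On a fixed neighbourhood of $z$, and for large $q$, we can therefore form the quotient
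$$
\frac{F_q^{(l)}(t)}{H_q^{(l)}(t)}=1+c_q'\,\frac{(t-z)_+^{\alpha-l}}{H_q^{(l)}(t)} .
$$
Counted with multiplicity, $F_q$ has $N-j\ge l+2$ zeros tending to $z$, so the quotient has at least two. Thus $c'_q\neq0$, and these two zeros lie to the right of $z$. Consequently the derivative of the quotient vanishes at points $t_q>z$ with $t_q\to z$. This means that
$$
\alpha-l=(t_q-z)\,\frac{H_q^{(l+1)}(t_q)}{H_q^{(l)}(t_q)}\longrightarrow0,
$$
which is impossible. So $y_N>x_N$.

Now rescale so that a subsequence of $F_q$ has a nonzero limit. By $(*)$, the entries of $x$ and $y$ with indices $\nu+1,\dots,N$ form a singular pair. Minimality of $N$ gives $\nu=0$, and so $y\in E$.

\medskip
\emph{Step 3. For some $b>x_N$ the set $E$ contains the tuple}
\begin{equation}\label{eq-extreme}
y_j=\min(x_{j+r},b),\qquad 1\le j\le N .
\end{equation}
All entries of $y\in E$ lie in $(a,y_N]$. So by Step 2 we can choose $y\in E$ with $b=y_N$ as small as possible and, subject to this, with as few entries equal to $b$ as possible. Let $F\in S(x)$ be nonzero and vanish on $y$. Let $\tau<b$ occur $\sigma\ge1$ times in $y$, and let $j$ be the last index with $y_j=\tau$.

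First, $F^{(\sigma)}(\tau)\ne0$. Otherwise $F$ vanishes on $(y_1,\dots,y_j,\tau,y_{j+1},\dots,y_{N-1})$. By \eqref{eq-irred} this tuple forms an admissible pair with $x$, so it belongs to $E$. It has a smaller last entry than $y$ or fewer entries equal to $b$, contrary to the choice of $y$.

Second, $\tau=x_{j+r}$. Suppose that $\tau<x_{j+r}$. Deleting $x_j$ and $y_j$ leaves an admissible pair $(\tilde x,\tilde y)$ of size $N-1$, which is not singular. Hence $F\notin S(\tilde x)$, and a basis $e_1,\dots,e_{N-1}$ of $S(\tilde x)$ together with $e_N=F$ is a basis of $S(x)$. Consider the determinant of divided differences
$$
\Delta(t_1,\dots,t_N)=\det\big([t_1,\dots,t_l]e_i\big)_{i,l=1}^N ,
$$
for points $t_l>a$, in any order, none occurring more than $r$ times. It is continuous, and it is zero exactly when a nonzero member of $S(x)$ vanishes on $(t_1,\dots,t_N)$. At $(\tilde y,s)$ only the last entry of the last row can be nonzero. So for $s\ne\tau$ near $\tau$,
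$$
\Delta(\tilde y,s)=C\,\frac{F(s)}{\prod_{i\ne j}(s-y_i)},
$$
where $C\ne0$ because $(\tilde x,\tilde y)$ is not singular. At $\tau$ the numerator has a zero of exact order $\sigma$, and the denominator one of order $\sigma-1$. Hence $\Delta(\tilde y,s)$ changes sign at $\tau$.

Fix $s_-<\tau<s_+$ close to $\tau$. The signs at $s_-$ and $s_+$ remain opposite if all entries $b$ of $\tilde y$ are lowered to some $b'<b$ close enough to $b$. The determinant then vanishes for some $s\in(s_-,s_+)$. After sorting, the resulting tuple forms an admissible pair with $x$: the lower bounds $x_i<y_i$ were strict, and the only entry that can have increased is $y_j$, whose upper bound was strict. We have found a member of $E$ with last entry $b'<b$, a contradiction.

Thus $\tau=x_{j+r}$. Also $\sigma=1$, since $y_{j-1}\le x_{j+r-1}<x_{j+r}$ if $j>1$. So every entry $y_j<b$ equals $x_{j+r}$, which proves \eqref{eq-extreme}.

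\medskip
\emph{Step 4.} Take the singular pair $(x,y)$ given by \eqref{eq-extreme}, and put
$$
x'=(-y_N,\dots,-y_1),\qquad y'=(-x_N,\dots,-x_1).
$$
The first value of $x'$ occurs $\min(N,r)$ times and the others occur once, and the pair $(x',y')$ is admissible. Since $K(-t,-s)=K(s,t)$, its matrix in \eqref{eq-matrix} is the transpose of that of $(x,y)$, up to the order and the signs of rows and columns. So $(x',y')$ is singular. In particular $\min(N,r)<N$, that is, $N>r$. Applying Step 3 to $x'$ now produces a singular pair of the form excluded by Lemma~\ref{lem-energy}.
\end{proof}

We can now state the interpolation result for all exponents.

\begin{Lem}\label{lem-det}
Let $\alpha>0$ be real and $r=\lceil\alpha/2\rceil$. Suppose that $x_1<\dots<x_N$ and $y_1<\dots<y_N$ satisfy $x_i<y_i\le x_{i+r}$ for all $i$, where $x_i=+\infty$ for $i>N$. Then
$$
\det\big((y_j-x_i)_+^\alpha\big)_{i,j=1}^N>0 .
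$$
\end{Lem}

\begin{proof}
If $\alpha\le2$, then $r=1$ and the matrix is triangular with positive diagonal. If $\alpha$ is an integer, the theorem of Schoenberg and Whitney \cite{SW} states that the determinant is positive if and only if $x_i<y_i<x_{i+\alpha+1}$ for all $i$. This holds because $r<\alpha+1$. In the remaining cases the determinant is nonzero by Lemma~\ref{lem-nonsing}. The pairs $(x,y)$ in the statement form a convex set, so the sign is constant. It is positive when $x_1<y_1<x_2<y_2<\cdots$, where the matrix is triangular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Take $\varphi$ and $p$ from Lemma~\ref{lem-supp}. By Lemma~\ref{lem-inter}, $p$ has $N\le n$ positive zeros $y_1<\dots<y_N$, and there are indices with $X_{i_j}<y_j<X_{i_{j+r}}$. Every MLE has the form $\sum_j a_j\delta_{y_j}$, where
$$
\sum_{j=1}^N (y_j-X_{i_l})_+^\alpha\,\frac{a_j}{y_j^{\alpha+\theta}}=B(\theta,k)\,X_{i_l}^{1-\theta}\varphi_{i_l},\qquad 1\le l\le N .
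$$
By Lemma~\ref{lem-det} this system has only one solution, so the MLE is unique. Applying Lemma~\ref{lem-inter} to those zeros which carry positive mass gives $m\le n$ and \eqref{eq-inter}. Finally $Y_m>X_n$, because $\varphi_n>0$.
\end{proof}

\section{Sharpness}

Write $\ff{\alpha}{l}=\alpha(\alpha-1)\cdots(\alpha-l+1)$. We first construct weighted data for which the lag $r$ is needed.

\begin{Lem}\label{lem-example}
Let $r\ge2$. There are points $0<\xi_1<\dots<\xi_r<\eta_1<\dots<\eta_r$ and positive weights on $\xi_1,\dots,\xi_r$ for which the MLE is the uniform distribution $G^*$ on $\{\eta_1,\dots,\eta_r\}$.
\end{Lem}

\begin{proof}
Since $\alpha-2r+1>-1$, the function $x^{\theta-1}(1-x)^{\alpha-2r+1}/B(\theta,k)$ is integrable on $(0,1)$. Let $\xi_i\in(0,1)$ and $\lambda_i>0$ be the nodes and coefficients of its $r$-point Gauss quadrature rule, which is exact for polynomials of degree less than $2r$. Put
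$$
v_i=\lambda_i(1-\xi_i)^{2r-1-\alpha},\qquad p(y)=y^{\alpha+\theta}-\sum_{i=1}^r v_i(y-\xi_i)_+^\alpha .
$$
For $0\le l<2r$ we have
$$
p^{(l)}(1)=\ff{(\alpha+\theta)}{l}-\ff{\alpha}{l}\sum_{i=1}^r\lambda_i(1-\xi_i)^{2r-1-l}
=\ff{(\alpha+\theta)}{l}-\ff{\alpha}{l}\,\frac{B(\theta,k-l)}{B(\theta,k)}=0 .
$$
The Jacobian of these $2r$ derivatives with respect to $(\xi,\lambda)$ is a nonzero multiple of a confluent Vandermonde determinant, so it is nonzero. The divided differences of $p$ on the initial segments of $(\eta_1,\eta_1,\dots,\eta_r,\eta_r)$ are smooth in $(\eta,\xi,\lambda)$ near $\eta=(1,\dots,1)$, where they equal $p^{(l)}(1)/l!$. By the implicit function theorem we can take $\eta_1<\dots<\eta_r$ close to $1$ and perturb $(\xi,\lambda)$ so that $p(\eta_j)=p'(\eta_j)=0$ for all $j$, while $v_i>0$ and $0<\xi_1<\dots<\xi_r<\eta_1$.

We check that $p\ge0$. Put $\eta_0=0$. The derivative $p'$ vanishes at $\eta_0,\dots,\eta_r$ and inside each $(\eta_{j-1},\eta_j)$. Strictly between these $2r+1$ points lie $2r$ zeros of $p''$. Since $d\ge2$, Lemma~\ref{lem-zeros} shows that $p'$ and $p''$ have no other positive zeros. So $p''(\eta_j)\ne0$ for $j\ge1$, and $p$ does not change sign at $\eta_j$. A further positive zero of $p$ would give $p'$ at least $2r+1$ positive zeros, so there is none. As $p>0$ on $(0,\xi_1]$, we get $p\ge0$.

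Now let $\varphi_i=f_{G^*}(\xi_i)$ and $w_i=B(\theta,k)\,\xi_i^{1-\theta}v_i\varphi_i$. With these values the function $D$ in \eqref{eq-D} equals $1-y^{-\alpha-\theta}p(y)\le1$, and $\sum w_i=\int D\,dG^*=1$. The inequality $\log z\le z-1$ gives $L(G)-L(G^*)\le\int D\,dG-1\le0$ for every $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-sharp}]
The density $f_{G_0}$ is positive on some interval $(0,c)$, and both events are invariant under rescaling of the sample. So it suffices to show that each contains a nonempty open set of samples.

(a) Let $\psi(t)=tg(t)$ and $\psi^*=\max\psi$. Choose $\delta\in(0,1)$ with $\psi<\psi^*/n$ on $(0,\delta)$. By \eqref{eq-D} with $w_i=1/n$,
$$
\int\psi(X_i/y)\,d\hat G(y)=X_i\varphi_i\ge\frac1n\max_y X_i\Gamma_i(y)=\frac{\psi^*}n .
$$
Hence $\hat G$ has an atom in each interval $(X_i,X_i/\delta]$. These intervals are disjoint when $X_{i+1}>X_i/\delta$ for all $i<n$.

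(b) For $r=1$ the event is $Y_m>X_n$, which always holds. Let $r\ge2$, and take $\xi_i$, $w_i$ and $G^*$ from Lemma~\ref{lem-example}, with log-likelihood $L$. Choose positive integers $n_i$ with sum $n$ and $n_i/n\to w_i$. Let $O_n$ be the open set of samples of $n$ distinct points of which $n_i$ lie in $(\xi_i-1/n,\xi_i+1/n)$, for each $i$. We claim that $O_n$ is contained in the event for all large $n$.

If not, choose a sample in $O_n$ outside the event for infinitely many $n$, with log-likelihood $L_n$ and MLE $G_n$. By Lemma~\ref{lem-supp} the $G_n$ are supported in a fixed compact subset of $(0,\infty)$. Along a subsequence $G_n\to G$ weakly, and then $f_{G_n}\to f_G$ uniformly on compact subsets of $(0,\infty)$. Passing to the limit in $L_n(G_n)\ge L_n(G^*)$ gives $L(G)\ge L(G^*)$. Thus $G=G^*$ by Theorem~\ref{thm-main}. So along this subsequence $G_n$ eventually has an atom near each of $\eta_1,\dots,\eta_r$, and these atoms exceed all the observations. This is a contradiction.

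On the event in question $Y_{m-r+1}>X_n\ge X_{i_m}$, which rules out the lag $r-1$.
\end{proof}

Our final lemma shows that the lag in Lemma~\ref{lem-det} is also exact for non-integer exponents.

\begin{Lem}\label{lem-fail}
Let $\alpha>0$ be a non-integer, $r=\lceil\alpha/2\rceil$ and $N=\lceil\alpha\rceil+2$. There are strictly increasing $N$-tuples with $x_i<y_i\le x_{i+r+1}$ for all $i$ and $\det\big((y_j-x_i)_+^\alpha\big)=0$.
\end{Lem}

\begin{proof}
Let $s=\lceil\alpha\rceil-r+1\in\{r,r+1\}$, and let $\sum_{l<s}c_lu^l$ interpolate $(1+u)^{\alpha-r}$ at $s$ distinct positive points. On $(0,\infty)$ the derivative of $(1+u)^{\alpha-r}$ of order $s-1$ is positive, and the one of order $s$ has no zeros. So $c_{s-1}>0$, and the interpolation error changes sign at each of the $s$ points. Substituting $u=1/t$, we see that $t^r(t+1)^{\alpha-r}-\sum_{l<s}c_lt^{\alpha-l}$ changes sign $s$ times on $(0,\infty)$. On that interval it is the pointwise limit, as $\delta\downarrow0$, of
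$$
F_\delta(t)=t^r(t+1)^{\alpha-r}-\sum_{l<s}\frac{c_l}{\delta^l\,\ff{\alpha}{l}}\sum_{j=0}^l(-1)^j\binom lj\big(t-(j+1)\delta\big)_+^\alpha,\qquad t>-1 .
$$
We have $F_\delta(\delta)>0$ and
$$
F_\delta(2\delta)=O(\delta^r)-\sum_{l<s}c_l\,\delta^{\alpha-l}/\ff{\alpha}{l}.
$$
This is negative for small $\delta$, since $0<\alpha-s+1<r$. Fix $\delta$ so small that $F_\delta$ changes sign in $(\delta,2\delta)$ and at least $s$ times in $((s+1)\delta,\infty)$.

These sign changes are witnessed by finitely many strict inequalities, so they survive two small perturbations. First replace $t^r$ by $\prod_{j=1}^r(t+j\varepsilon)$ with small $\varepsilon>0$, which creates $r$ more sign changes in $(-1,0)$. The first term of $F_\delta$ is then a linear combination of $(t+1)^{\alpha-l}$, $0\le l\le r$. Next approximate each of these by a multiple of a finite difference of the functions $(t+1+j\varepsilon')^\alpha$, $0\le j\le r$, with $\varepsilon'>0$ so small that all the sign changes persist.

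We obtain a nontrivial linear combination of $N=r+1+s$ functions $(t-x_i)_+^\alpha$, with knots $-1-r\varepsilon',\dots,-1-\varepsilon',-1$ and $\delta,2\delta,\dots,s\delta$. It has $r$ zeros in $(-1,0)$, one in $(\delta,2\delta)$, and $s$ beyond $(s+1)\delta$. Take these as $y_1<\dots<y_N$. Then the determinant is zero and $x_i<y_i$ for all $i$. For $i\le r$ we have $y_i<0<x_{i+r+1}$. The only other upper bound that can be finite is $x_{2r+2}$, when $s=r+1$, and then $y_{r+1}<2\delta\le s\delta=x_{2r+2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bal} Balabdaoui, F. (2004). \emph{Nonparametric estimation of a $k$-monotone density: a new asymptotic distribution theory}. Ph.D. thesis, University of Washington.

\bibitem{BW07} Balabdaoui, F. and Wellner, J. A. (2007). Estimation of a $k$-monotone density: limit distribution theory and the spline connection. \emph{Ann. Statist.} \textbf{35}, 2536--2564.

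\bibitem{BW10} Balabdaoui, F. and Wellner, J. A. (2010). Estimation of a $k$-monotone density: characterizations, consistency and minimax lower bounds. \emph{Statist. Neerl.} \textbf{64}, 45--70.

\bibitem{Cop} Coppel, W. A. (1971). \emph{Disconjugacy}. Lecture Notes in Mathematics 220, Springer.

\bibitem{ER} Ervin, V. J. and Roop, J. P. (2006). Variational formulation for the stationary fractional advection dispersion equation. \emph{Numer. Methods Partial Differential Equations} \textbf{22}, 558--576.

\bibitem{GS} Gelfand, I. M. and Shilov, G. E. (1964). \emph{Generalized Functions}, Vol.~1. Academic Press.

\bibitem{GJW} Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001). Estimation of a convex function: characterizations and asymptotic theory. \emph{Ann. Statist.} \textbf{29}, 1653--1698.

\bibitem{Jew} Jewell, N. P. (1982). Mixtures of exponential distributions. \emph{Ann. Statist.} \textbf{10}, 479--484.

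\bibitem{Kar} Karlin, S. (1964). Total positivity, absorption probabilities and applications. \emph{Trans. Amer. Math. Soc.} \textbf{111}, 33--107.

\bibitem{Kha} Khare, A. (2020). Multiply positive functions, critical exponent phenomena, and the Jain--Karlin--Schoenberg kernel. arXiv:2008.05121.

\bibitem{Lin} Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.} \textbf{11}, 86--94.

\bibitem{LR} Lindsay, B. G. and Roeder, K. (1993). Uniqueness of estimation and identifiability in mixture models. \emph{Canad. J. Statist.} \textbf{21}, 139--147.

\bibitem{Mic} Micchelli, C. A. (1986). Interpolation of scattered data: distance matrices and conditionally positive definite functions. \emph{Constr. Approx.} \textbf{2}, 11--22.

\bibitem{MP} Micchelli, C. A. and Pinkus, A. (1977). Moment theory for weak Chebyshev systems with applications to monosplines, quadrature formulae and best one-sided $L^1$-approximation by spline functions with fixed knots. \emph{SIAM J. Math. Anal.} \textbf{8}, 206--230.

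\bibitem{SW} Schoenberg, I. J. and Whitney, A. (1953). On P\'olya frequency functions. III. The positivity of translation determinants with an application to the interpolation problem by spline curves. \emph{Trans. Amer. Math. Soc.} \textbf{74}, 246--259.

\bibitem{Ser} Seregin, A. (2010). Uniqueness of the maximum likelihood estimator for $k$-monotone densities. \emph{Proc. Amer. Math. Soc.} \textbf{138}, 4511--4515. arXiv:1001.1782.

\bibitem{Wan} Wang, H. (2026). Almost-sure uniqueness of the Gaussian location NPMLE. arXiv:2609.23903.

\bibitem{Wil} Williamson, R. E. (1956). Multiply monotone functions and their Laplace transforms. \emph{Duke Math. J.} \textbf{23}, 189--207.

\end{thebibliography}

\end{document}
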